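\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{How Many Exponentials Does an Accurate Inverse Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many vectors $e^{-tA}v$ are needed to solve a positive-definite
system of large condition number $1/\delta$ to relative error $\eps\le\delta$,
when $A$ is a black box and each vector is returned with error
$\eps^\gamma\|v\|$ for a constant $\gamma\ge4$. We prove that
$\log_2\frac1\delta+O(\log^{1/3}\frac1\eps)$ suffice, and that every adaptive
randomized algorithm needs $\Omega(\log\frac1\delta)$, even if it is also
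allowed $\delta^{-0.49}\log\frac1\eps$ exact multiplications by $A$. The bounds
match up to a constant factor when $\eps\ge\exp(-\log^3\frac1\delta)$. The upper
bound extends to PageRank systems on directed graphs, for which the shortest
graph-independent weighted sum of exponentials has
$\Theta(\delta^{-1/2}\log\frac1\eps)$ terms. The main proof follows the
amplification of noise from one scale of the spectrum to the next, using the
inequalities of Markov and Bernstein.
\end{abstract}

\maketitle

\section{Inversion vs. Exponentiation at High Accuracy}

Let $A$ be a symmetric matrix with $\delta I\preceq A\preceq I$. The vector
$e^{-tA}v=\sum_{i\ge0}(-tA)^iv/i!$ describes diffusion from $v$ for time $t$,
and computing it is a basic step in algorithms for graph partitioning and
semi-definite programming. Orecchia, Sachdeva and Vishnoi \cite{OSV} reduced
this computation to a few linear systems. Sachdeva and Vishnoi \cite{SV13} gave
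the converse reduction: for $\eps\le\delta$, a weighted sum of
$O(\log^3\frac1\eps)$ exponentials approximates $A^{-1}$ within a factor
$1\pm\eps$.

The best length of such a sum is known to be
$\Theta(\log\frac1\delta\cdot\log\frac1\eps)$. For the upper bound see
\cite{BH}, and also \cite{BM}. The lower bound holds because a sum of $r$
exponentials, evaluated at $x+y$, is a rank-$r$ approximation of $1/(x+y)$, and
the best relative error of these is a Zolotarev number \cite{Moussa,BT}.
However, a reduction need not be a sum. It can feed one answer into the next
call, choose its times adaptively, toss coins, and multiply by $A$ itself. We
ask how far the number of exponentials can be lowered by any such reduction.

Throughout, $0<\eta\le\eps\le\delta\le1/16$, and
\[
E=\log\tfrac1\eps,\qquad P=\log\tfrac1\eta .
\]
Logarithms are natural and norms are Euclidean unless indicated otherwise. A
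\emph{solver} is a randomized algorithm that is given a vector $b$ and accesses
$A$ in two ways. A \emph{product} takes a vector $v$ and returns $Av$ exactly.
An \emph{exponential} takes $v$ and a time $t\ge0$, and returns some $y$ with
$\|y-e^{-tA}v\|\le\eta\|v\|$. All other computation is exact and free. For all
$A$ as above, all $b$, and every admissible way of answering, the solver must
output a vector within $\eps\|A^{-1}b\|$ of $A^{-1}b$ with probability at least
$2/3$. The reduction of \cite{SV13} is a solver with $\eta=\poly(\eps)$. Our
main result is a lower bound for all solvers.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for
$0<\eta\le\eps\le\delta\le1/16$, every solver that uses at most $k$
exponentials and $m$ products satisfies
\[
m+P\ \ge\ c\left(\frac{cE}{P}\right)^{k}\frac{E}{\sqrt\delta}.
\]
The hard instances have dimension $\poly(E/\delta)$.
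\end{theorem}

\noindent
The conjugate gradient method uses $O(E/\sqrt\delta)$ products. When
$\eta=\poly(\eps)$, the theorem says that each exponential saves at most a
constant factor of this cost, until the cost has dropped to $O(E)$. This saving
is attained, and a few more exponentials remove the products altogether.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c'>0$ such that, for $\eps\le\delta\le1/16$ and
$\eta\le c'\eps^3$, there are deterministic solvers that use
\begin{enumerate}
\item[(a)] $\log_2\frac1\delta+O(E^{1/3})$ exponentials and no products;
\item[(b)] for any given $k\ge0$, at most $k$ exponentials and
$O(E+2^{-k/2}E/\sqrt\delta)$ products.
\end{enumerate}
Part (a) holds in any norm, and for any matrix $A$, symmetric or not, with
$\|A\|\le1$ and $\|e^{-tA}\|\le e^{-\delta t}$ for all $t\ge0$.
\end{theorem}

\noindent
Solving the bounds in the two theorems for $k$ gives the following.

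\begin{corollary}\label{cor}
Let $\eta=\eps^\gamma$ for a constant $\gamma\ge4$. There is a constant
$\lambda$ such that, for $\eps\le\delta\le1/\lambda$, the least number of
exponentials used by a solver with at most $m$ products is
\begin{enumerate}
\item[(i)] $\Theta(\log\frac1\delta)$, if $0\le m\le\delta^{-0.49}E$ and
$\eps\ge\exp(-\log^3\frac1\delta)$;
\item[(ii)] $\Theta\bigl(\log\frac{E}{m\sqrt\delta}\bigr)$, if
$\lambda E\le m\le E/(\lambda\sqrt\delta)$.
\end{enumerate}
Here $\lambda$ and the implied constants depend only on $\gamma$.
\end{corollary}

\noindent
For example, error $\delta$ and error $\exp(-\log^3\frac1\delta)$ both cost
$\Theta(\log\frac1\delta)$ exponentials, whereas the best sums have
$\Theta(\log^2\frac1\delta)$ and $\Theta(\log^4\frac1\delta)$ terms. We do not
know whether the term $E^{1/3}$ is necessary for still smaller $\eps$. Note
also that Theorem~\ref{thm:lower} says nothing about exact exponentials, and
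that its hard instances are general positive-definite matrices rather than
Laplacians.

On directed graphs the gap between sums and general reductions is exponential.
For a column-stochastic matrix $W$, the PageRank matrix
$A_W=\frac12(I-(1-2\delta)W)$ satisfies the hypotheses of
Theorem~\ref{thm:upper}(a) in the $\ell_1$ norm. But the theorem of \cite{SV13}
has no analogue of polylogarithmic length for these matrices.

\begin{theorem}\label{thm:sums}
Let $\eps\le\delta\le1/16$. The least $r$ for which there are real numbers
$w_j$ and $t_j\ge0$ with
$\bigl\|I-A_W\sum_{j=1}^rw_je^{-t_jA_W}\bigr\|_1\le\eps$ for all
column-stochastic $W$, of all dimensions, is $\Theta(E/\sqrt\delta)$.
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:sums} are proved in
Sections~\ref{sec:upper} and~\ref{sec:sums}. Theorem~\ref{thm:lower} reduces to
a statement about functions of one variable. A \emph{program} of size $k$ and
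degree $m$ consists of times $t_1,\dots,t_k\ge0$ and a strictly lower
triangular matrix $C(z)$, indexed by $0,\dots,k+1$, whose entries are
polynomials of degree at most $m$. Put
\[
D(z)=\mathrm{diag}(0,e^{-t_1z},\dots,e^{-t_kz},0),\qquad
H=(I-CD)^{-1}C=C+CDC+\cdots,\qquad F=H_{k+1,0}.
\]
The series terminates, so $H$ is entire. The entry $H_{li}$ records how a vector
added to the answer of call $i$ affects the input of call $l$, with index $0$
standing for the right-hand side and $k+1$ for the output. We test programs on
the grid
\[
\cG=\Bigl\{\bigl(1-\tfrac1{32N^2}\bigr)^i:i=0,1,\dots\Bigr\}\cap[\delta,1],
\qquad N=\lceil E/\sqrt\delta\,\rceil .
\]

\begin{lemma}\label{lem:program}
Let $30\le E\le P$. If a program of size $k$ and degree $m$ satisfies
\begin{equation}\label{eq:hyp}
\|H(x)\|\le e^{2P}\quad\text{and}\quad|1-xF(x)|\le\tfrac12e^{-E/3}
\qquad\text{for all }x\in\cG,
\end{equation}
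then $3\bigl(m+(k+1)P\bigr)\,(2200P/E)^k\ge E/(144\sqrt\delta)$.
\end{lemma}

\noindent
The second condition says that the program computes $1/x$, and the first that
it does so without amplifying noise too much. We first deduce the theorem.

\subsection*{Proof of Theorem~\ref{thm:lower}}
Suppose a solver violates the inequality. Since $P\ge E$, this gives
$\eps\le\delta<c^{2k+2}$. Taking $c$ small, we may therefore assume that $\eps$
is below any given absolute constant, that $k+1\le E$, and that $m\le N$. By
rescaling and padding, we may assume that the solver makes exactly $k$
exponential calls, all on unit vectors. The size of the grid satisfies
\begin{equation}\label{eq:G}
G=|\cG|\le1+32N^2\log\tfrac1\delta\le129E^3/\eps .
\end{equation}

\emph{The instance.} Let $\Lambda$ be diagonal, with each $x\in\cG$ an
eigenvalue of multiplicity $d=1000GN^2$, and let $\Pi_x$ project onto the
eigenspace of $x$. The dimension $Gd$ is $\poly(E/\delta)$. Fix a unit vector
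$s$ with $\|\Pi_xs\|^2=1/G$ for all $x$. Draw a uniformly random orthogonal
matrix $Q$, and set $A=Q\Lambda Q^\top$ and $b=Q\Lambda s$, so that
$A^{-1}b=Qs$. We answer the $l$-th exponential call $(t_l,v)$ by
$e^{-t_lA}v+\eta Q\xi_l$, where $\xi_1,\dots,\xi_k$ are independent uniformly
random unit vectors.

\emph{Extracting a program.} Reveal $Q$ only as it is needed, beginning with
$Q\Lambda s$. On a query $v$ of either kind, reveal $Q^\top v$, compute the
answer $y$ in the basis of $\Lambda$, and reveal $Qy$. Treat the output as one
last query. At each moment $Q$ is known on the span $\cV$ of $\Lambda s$ and
the earlier vectors $Q^\top v$ and $y$. Conditioned on the history, it is a
uniformly random isometry from $\cV^\perp$ to $(Q\cV)^\perp$. Hence, for the
next query $v$, the component of $Q^\top v$ in $\cV^\perp$ has a known length
and a uniformly random direction. We generate this direction by projecting a
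fresh uniformly random unit vector $g_i$ onto $\cV^\perp$, so that
$Q^\top v\in\cV+\mathbb Rg_i$. This uses at most $k+m+1$ vectors $g_i$, which we
draw in advance, independently of each other and of the $\xi_l$.

In the basis of $\Lambda$, let $v_1,\dots,v_k$ be the inputs of the exponential
calls and $v_{k+1}$ the output, and write
\[
y_0=\Lambda s,\qquad y_l=e^{-t_l\Lambda}v_l+\eta\xi_l\quad(1\le l\le k).
\]
By induction on the queries, there are polynomials $C_{li}$ and $p_{li}$ of
degree at most $m$ with
\[
v_l=\sum_{0\le i<l}C_{li}(\Lambda)y_i+\sum_ip_{li}(\Lambda)g_i
\qquad(1\le l\le k+1).
\]
The $C_{li}$ and $t_l$, which depend on the run, form a program. Applying
$\Pi_x$ and solving this triangular system, we obtain
\begin{equation}\label{eq:expand}
\Pi_xv_l\ \in\ xH_{l0}(x)\,\Pi_xs+\eta\sum_{i=1}^kH_{li}(x)\,\Pi_x\xi_i
+\mathrm{span}\{\Pi_xg_i\}_i .
\end{equation}

\emph{Bounding the coefficients.} Let $u,u'$ range over the at most
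$2k+m+2\le3N$ vectors $s,\xi_i,g_i$. The quantity
$G\langle\Pi_xu,\Pi_xu'\rangle$ has mean $1$ if $u=u'$ and $0$ otherwise, and
variance at most $2/d$. Thus, except with probability
$4G\cdot(3N)^2\cdot2/d<0.1$, each of these $G$ Gram matrices is within $1/2$ of
the identity in Frobenius norm. In that case
\begin{equation}\label{eq:gram}
\sum_u\beta_u^2\le2G\,\Bigl\|\sum_u\beta_u\Pi_xu\Bigr\|^2
\qquad\text{for all }x\in\cG\text{ and all real }\beta_u .
\end{equation}
Fix a run in which \eqref{eq:gram} holds and the solver succeeds, that is,
$\|v_{k+1}-s\|\le\eps$. Every $v_l$ has norm at most $2$, and $x\ge\eta$. So
\eqref{eq:expand} and \eqref{eq:gram} bound the norm of each of the rows
$1,\dots,k+1$ of $H(x)$ by $\sqrt{8G}/\eta$; row $0$ and column $k+1$ vanish.
Applied to $v_{k+1}-s$, they also bound the coefficient of $\Pi_xs$. Hence
\[
\|H(x)\|\le\sqrt{8G(k+1)}/\eta,\qquad|1-xF(x)|\le\sqrt{2G}\,\eps .
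\]
By \eqref{eq:G}, these imply \eqref{eq:hyp} when $\eps$ is small. As
$k+1\le2^k$, Lemma~\ref{lem:program} gives
$m+P\ge\frac1{432}\bigl(\frac{E}{4400P}\bigr)^kE/\sqrt\delta$, a contradiction
for $c\le1/4400$. \qed

\subsection{Scales, Growth and Noise}
We now explain informally why Lemma~\ref{lem:program} should hold, taking
$P=O(E)$. The function $e^{-tx}$ is negligible for $x\gg P/t$. As $x$ decreases
from $1$ to $\delta$, the $k$ exponentials therefore switch on one at a time,
and they cut $[\delta,1]$ into $k+1$ intervals. On each interval $[a,R]$, the
function $F$ behaves like a polynomial, and to approximate $1/x$ there it needs
degree about $E\sqrt{R/a}$. Expanding each exponential in a Taylor series bounds
the degree by roughly $m+kP$. This is too weak, since it lets the same $m$
products, and all the short exponentials, serve again on every interval. For
$m=\delta^{-0.1}$ it shows only that $k$ exceeds a constant.

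Noise prevents this reuse. It forces the whole matrix $H$ to be bounded on
$[a,R]$, and a bounded polynomial of degree $U$ on $[a,R]$ grows by only
$e^{O(U\sqrt{a/R})}$ on the disc of radius $a$ around the origin. Thus crossing
the interval multiplies the available degree by $O(\sqrt{a/R})$. Switching on
the next exponential is a rank-one update of $H$, which doubles what is left and
adds $O(P)$. So each exponential pays for only a constant factor in the scale.

In the proof, the role of the degree is played by the logarithm of the maximum
modulus on a disc. We need two classical inequalities (see \cite{BE}).

\begin{fact}\label{fact:MB}
Let $p$ be a complex polynomial of degree at most $\ell$ with $|p|\le1$ on
$[-1,1]$. Then $|p'|\le\ell^2$ on $[-1,1]$ (Markov), and
$|p(w)|\le e^{\alpha\ell}$ whenever $\alpha\ge0$ and
$|w-1|+|w+1|\le2\cosh\alpha$ (Bernstein).
\end{fact}

\begin{fact}\label{fact:grid}
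If $p$ has degree at most $2N$ and $[y,2y]\subseteq[\delta,1]$, then
$\max_{[y,2y]}|p|\le2\max_{\cG\cap[y,2y]}|p|$.
\end{fact}
\begin{proof}
Let $M=\max_{[y,2y]}|p|$. By Markov's inequality, $|p'|\le8N^2M/y$ on $[y,2y]$.
The maximizer is within $y/(16N^2)$ of a point of $\cG\cap[y,2y]$, and at that
point $|p|\ge M/2$.
\end{proof}

\noindent
Together these give the estimate that we use on every interval.

\begin{lemma}\label{lem:growth}
Let $\delta\le a\le R\le1$ and $0\le U\le N$. Let $f$ be entire, with $|f|\le1$
on $\cG\cap[a,R]$ and $|f(z)|\le e^U$ for $|z|\le R$. Then
$\log|f(z)|\le5+12U\sqrt{a/R}$ for $|z|\le a$.
\end{lemma}
\begin{proof}
Put $\theta=\sqrt{a/R}$. The claim is trivial if $\theta>1/2$, so let
$a\le R/4$. Let $p$ be the Taylor polynomial of $f$ at $0$ of degree
$\ell=\lceil2U\rceil\le2N$. By Cauchy's estimates, $|f-p|\le e^U2^{-\ell}\le1$
for $|z|\le R/2$. Hence $|p|\le2$ on $\cG\cap[a,R/2]$, and
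Fact~\ref{fact:grid} gives $|p|\le4$ on $[a,R/2]$. Map this interval onto
$[-1,1]$ by $w=-1+2(z-a)/(R/2-a)$. For $|z|\le a$ we have
$|w+1|\le16\theta^2$, so $|w-1|+|w+1|\le2+32\theta^2\le2\cosh6\theta$.
Bernstein's inequality now yields
$|f(z)|\le1+4e^{6\theta\ell}\le5e^{3+12\theta U}$.
\end{proof}

We end this section by relating our proofs to earlier ones. The case $k=0$ of
Theorem~\ref{thm:lower} is known: see \cite{NY} for deterministic algorithms
and \cite{DEM} for randomized ones. The use of a random rotation to confine an
algorithm to a Krylov space is also known \cite{Chewi,DEM,Shamir}, and the step
that extracts a program adapts this idea. With products alone, that step leaves
a question about a single polynomial. Here it leaves a sum of up to $2^k$
exponentials with arbitrary polynomial coefficients. Our new ingredients are the
bound on the whole matrix $H$ obtained from noise, and the induction over scales
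that uses it.

The upper bound combines classical tools. Doubling the range of an integral of
the exponential appears in \cite{VL}, and the same product formula underlies the
solver of Peng and Spielman \cite{PengS}. We evaluate a quadrature rule by the
method of Paterson and Stockmeyer \cite{PS}. Balancing these two devices to get
a cube root follows Smith's evaluation of elementary functions to high
precision \cite{Smith}.

\section{Proof of Lemma~\ref{lem:program}}
Put $U_0=3\bigl(m+(k+1)P\bigr)$ and $\Gamma=2200P/E$, and suppose, to the
contrary, that
\begin{equation}\label{eq:contra}
\Gamma^kU_0<\frac{E}{144\sqrt\delta}.
\end{equation}
In particular, $\Gamma^kU_0\le N/2$ and $m\le N$.

\subsection{Switching Off the Long Exponentials}
Let $\tau_1\le\dots\le\tau_k$ be the times in sorted order. Let $D^{(j)}$ keep
the diagonal entries of $D$ belonging to $\tau_1,\dots,\tau_j$ and replace the
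others by $0$. Define
\[
H^{(j)}=(I-CD^{(j)})^{-1}C,\qquad F^{(j)}=H^{(j)}_{k+1,0}.
\]
Each $H^{(j)}$ is entire and strictly lower triangular, $H^{(0)}=C$, and
$H^{(k)}=H$. From $(I-CD^{(j)})H^{(i)}=C+C(D^{(i)}-D^{(j)})H^{(i)}$ we get
\begin{equation}\label{eq:resolvent}
H^{(i)}=H^{(j)}+H^{(j)}\bigl(D^{(i)}-D^{(j)}\bigr)H^{(i)}.
\end{equation}
Take $i=j+1$, and let $\mathbf e$ be the coordinate vector of the call with time
$\tau_{j+1}$. Since $\mathbf e^\top H^{(j)}\mathbf e=0$, multiplying
\eqref{eq:resolvent} by $\mathbf e^\top$ shows that
$\mathbf e^\top H^{(j+1)}=\mathbf e^\top H^{(j)}$. Hence
\begin{equation}\label{eq:update}
H^{(j+1)}(z)=H^{(j)}(z)
+e^{-\tau_{j+1}z}\,H^{(j)}(z)\,\mathbf e\mathbf e^\top H^{(j)}(z).
\end{equation}

Let $K\le k$ be the number of times that are at most $6P/\delta$. Define the
scales
\[
r_0=1,\qquad r_j=\min\{1,6P/\tau_j\}\quad(1\le j\le K),\qquad r_{K+1}=\delta,
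\]
with $r_j=1$ if $\tau_j=0$. The numbers $\theta_j=\sqrt{r_{j+1}/r_j}$ lie in
$(0,1]$, and $\theta_0\cdots\theta_K=\sqrt\delta$.

Suppose that $j\le K$ and $\theta_j<1$, and let $x\in\cG$ with $x\ge r_{j+1}$.
Since $r_{j+1}<1$, we have $\tau_ix\ge6P$ for all $i>j$. By \eqref{eq:hyp} and
\eqref{eq:resolvent},
$\|H(x)-H^{(j)}(x)\|\le e^{-4P}\|H^{(j)}(x)\|$. This gives first
$\|H^{(j)}(x)\|\le2e^{2P}$, and then $\|H(x)-H^{(j)}(x)\|\le2e^{-2P}$. Thus,
whenever $\theta_j<1$,
\begin{equation}\label{eq:real}
\|H^{(j)}(x)\|\le e^{3P}\quad\text{and}\quad|1-xF^{(j)}(x)|\le e^{-E/3}
\qquad\text{for }x\in\cG\cap[r_{j+1},r_j].
\end{equation}

\subsection{Passing from One Scale to the Next}
\begin{lemma}\label{lem:step}
Let $j\le K$ and $P\le U\le N/2$, and suppose that $\|H^{(j)}(z)\|\le e^U$ for
$|z|\le r_j$. Then $\theta_jU\ge E/144$. Moreover, if $j<K$, then
$\|H^{(j+1)}(z)\|\le e^{\Gamma\theta_jU}$ for $|z|\le r_{j+1}$.
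\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:two}
\theta_jU\ge E/144\qquad\text{and}\qquad
\log\|H^{(j)}(z)\|\le4P+12\theta_jU\quad\text{for }|z|\le r_{j+1}.
\end{equation}
Both are immediate if $\theta_j=1$, so we may assume \eqref{eq:real}. The
function $f(z)=e^{E/3}\bigl(1-zF^{(j)}(z)\bigr)$ has modulus at most $1$ on
$\cG\cap[r_{j+1},r_j]$, and at most $e^{E/3}(1+e^U)\le e^{2U}$ for
$|z|\le r_j$. As $f(0)=e^{E/3}$, Lemma~\ref{lem:growth} gives
$E/3\le5+24\theta_jU$. Since $E\ge30$, the first inequality follows. Next, for
complex unit vectors $u,u'$, apply Lemma~\ref{lem:growth} to
$e^{-3P}u^*H^{(j)}(z)u'$. This gives
$\log\|H^{(j)}(z)\|\le3P+5+12\theta_jU$ for $|z|\le r_{j+1}$, and the second
inequality follows.

Now let $j<K$ and $|z|\le r_{j+1}$. Then $|e^{-\tau_{j+1}z}|\le e^{6P}$, so
\eqref{eq:update} and \eqref{eq:two} give
\[
\log\|H^{(j+1)}(z)\|\le\log2+6P+2(4P+12\theta_jU)\le15P+24\theta_jU .
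\]
By \eqref{eq:two} again, $P\le144(P/E)\,\theta_jU$. Hence the right side is at
most $\Gamma\theta_jU$.
\end{proof}

\subsection{The First Scale and the Induction}
To start, we bound $H^{(0)}=C$ on the unit disc. From $H=C+CDH$ and strict
triangularity, $C=\sum_{i=0}^k(-1)^iH(DH)^i$. For $x\in\cG$ we have
$\|D(x)\|\le1$, so \eqref{eq:hyp} gives $\|C(x)\|\le2e^{2(k+1)P}$. Applying
Fact~\ref{fact:grid} to the polynomials $u^*C(z)u'$, we find that
$\|C\|\le4e^{2(k+1)P}$ on $[1/2,1]$. For $|z|\le1$, the point $w=4z-3$ satisfies
$|w-1|+|w+1|\le14\le2\cosh3$. Thus, by Bernstein's inequality,
\[
\|C(z)\|\le4e^{2(k+1)P+3m}\le e^{U_0}\qquad\text{for }|z|\le r_0 .
\]

Define $U_{j+1}=\Gamma\theta_jU_j$ for $0\le j<K$. By \eqref{eq:contra}, each
$U_j$ is at most $N/2$. We claim that, for $0\le j\le K$, we have $U_j\ge P$ and
$\|H^{(j)}(z)\|\le e^{U_j}$ for $|z|\le r_j$. We have just shown this for $j=0$.
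If it holds for some $j<K$, then Lemma~\ref{lem:step} gives the bound on
$H^{(j+1)}$, as well as $U_{j+1}\ge\Gamma E/144\ge P$. Applying the lemma once
more, with $j=K$, we conclude that
\[
\frac{E}{144}\ \le\ \theta_KU_K\ =\ \Gamma^K\theta_0\cdots\theta_K\,U_0
\ \le\ \Gamma^k\sqrt\delta\,U_0 .
\]
This contradicts \eqref{eq:contra} and proves Lemma~\ref{lem:program}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
Assume that $\|b\|=1$, so that $\|A^{-1}b\|\ge1$. Put
$S_h=\int_0^he^{-tA}\,dt$ and $T=\frac1\delta\log\frac3\eps$. Since
$S_T=A^{-1}-e^{-TA}A^{-1}$ and $\|e^{-TA}\|\le\eps/3$, it suffices to compute
$S_Tb$ within $2\eps/3$. Symmetry is used only in Section~\ref{sec:b}.

\subsection{Doubling the Range of Integration}
We use the identity $S_{2h}=(I+e^{-hA})S_h$ and the bound $\|S_h\|\le h$.
Suppose that $\|u-S_hb\|\le\phi h$ with $\phi\le1$. Let $y$ be the answer to the
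exponential call on $u$ with time $h$. As $\|u\|\le2h$,
\[
\|u+y-S_{2h}b\|\le2\phi h+\eta\|u\|\le(\phi+\eta)\,2h .
\]
Hence, with $h=2^{-J}T$, a further $J$ exponentials complete the solver once we
have a vector $u$ with
\begin{equation}\label{eq:goal}
\|u-S_hb\|\le\phi h,\qquad\text{where }\ \phi+J\eta\le\frac{2\eps}{3T}.
\end{equation}

\subsection{A Quadrature Rule of High Order and Proof of (a)}
Set
\[
q=\Bigl\lceil\bigl(\log_2\tfrac{3T}\eps\bigr)^{1/3}\Bigr\rceil,\qquad d=q^2,
\qquad J=q+\lceil\log_26T\rceil,\qquad h=2^{-J}T\le2^{-q}/6 .
\]
Let $L_0,\dots,L_{d-1}$ be the Lagrange polynomials of the nodes $ih/d$, for
$0\le i<d$, and let $w_i=\int_0^hL_i$. The rule with these nodes and weights
integrates all polynomials of degree less than $d$ exactly. On $[0,h]$ we have
$|L_i|\le d^{d-1}/(i!\,(d-1-i)!)$, so
\[
\sum_i|w_i|\le h\,2^{d-1}d^d/d!\le h\,6^d/2 .
\]
For $t\in[0,h]$, the matrix $e^{-tA}$ is within $h^d$ of its Taylor polynomial
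of degree $d-1$ in $t$. Therefore
\[
\Bigl\|S_h-\sum_iw_ie^{-ihA/d}\Bigr\|\le\Bigl(h+\sum_i|w_i|\Bigr)h^d
\le h(6h)^d\le h\,2^{-q^3}\le h\cdot\frac{\eps}{3T}.
\]
The rule has $q^2$ terms, but it can be applied with only $2q$ calls:
\[
\sum_{i<d}w_ie^{-ihA/d}\,b=\sum_{\beta=0}^{q-1}e^{-\beta qhA/d}
\Bigl(\sum_{\alpha=0}^{q-1}w_{\beta q+\alpha}\,e^{-\alpha hA/d}\,b\Bigr).
\]
The $q$ inner calls are shared by all $\beta$, and contribute a total error of
at most $\eta\sum_i|w_i|$. The $q$ outer calls contribute at most
$\eta(1+\eta)\sum_i|w_i|$. So we may take $\phi=\frac\eps{3T}+2\eta6^d$, and
\eqref{eq:goal} holds provided that
\[
\eta\le\frac{\eps}{3T\,(J+2\cdot6^d)} .
\]
Since $\eps\le\delta$, we have $q=O(E^{1/3})$, and the right side is at least
$\eps^2e^{-O(E^{2/3})}\ge c'\eps^3$. The number of exponentials is
$J+2q=\log_2\frac1\delta+O(E^{1/3})$.

\subsection{Using Products and Proof of (b)}\label{sec:b}
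Set $J=\min\{k,\lceil\log_2\frac1\delta\rceil\}$, $h=2^{-J}T$ and
$\phi=\eps/(3T)$. We use the following known result (see \cite{SV14}): for
$h>0$ and $0<\phi\le1/2$, there is a polynomial $p$ of degree
$O\bigl(\sqrt{h\log(1/\phi)}+\log(1/\phi)\bigr)$ with $|e^{-y}-p(y)|\le\phi$ on
$[0,h]$. As $A$ is symmetric with spectrum in $[0,1]$, the vector
$u=\int_0^hp(tA)\,b\,dt$ is within $\phi h$ of $S_hb$. Also $J\eta\le\phi$ if
$c'$ is small, so \eqref{eq:goal} holds. Computing $u$ takes $\deg p$ products.
Since $\log(1/\phi)=O(E)$ and $h=O(E+2^{-k}E/\delta)$, this number is
$O(E+2^{-k/2}E/\sqrt\delta)$. \qed

\section{Proof of Theorem~\ref{thm:sums}}\label{sec:sums}

\subsection{A Rank Bound}
We use the standard fact that equally spaced samples of a short exponential sum
form a matrix of low rank (see \cite{BM}). Let
$\Phi(z)=\sum_{j=1}^rw_je^{-t_jz}$ be a sum as in the theorem, and take $W$ to
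be a directed cycle. The spectral radius is at most the norm, so
$|1-z\Phi(z)|\le\eps$ at $z=\frac12-(\frac12-\delta)\zeta$ for every root of
unity $\zeta$. By continuity and the maximum principle, the same holds on the
disc $|z-\frac12|\le\frac12-\delta$. This disc contains $2\delta+\mathrm i\omega$
for all real $|\omega|\le\sqrt\delta/2$.

Let $\sigma=16\pi\delta/E$, and put
$z_{\alpha\beta}=2\delta+\mathrm i(\alpha-\beta)\sigma$ for integers
$0\le\alpha,\beta\le\sqrt\delta/(2\sigma)$. The number $n$ of indices satisfies
$E/(32\pi\sqrt\delta)<n\le E/(8\sqrt\delta)$. The Hermitian matrix
$X=(1/z_{\alpha\beta})$ satisfies, for every unit vector $u$,
\[
u^*Xu=\int_0^\infty e^{-2\delta t}
\Bigl|\sum_\beta u_\beta e^{\mathrm i\beta\sigma t}\Bigr|^2dt
\ \ge\ \frac{2\pi}\sigma e^{-4\pi\delta/\sigma}=\frac{E\,\eps^{1/4}}{8\delta},
\]
where we kept only the range $[0,2\pi/\sigma]$. The matrix
$(\Phi(z_{\alpha\beta}))$ differs from $X$ by at most $\eps/(2\delta)$ in each
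entry, hence by at most $n\eps/(2\delta)\le E\sqrt\eps/(16\delta)$ in norm. So
it is nonsingular. But each term of $\Phi$ contributes a matrix of rank at most
one. Thus $r\ge n>E/(32\pi\sqrt\delta)$.

\subsection{A Matching Sum}
Write $z=(1-p)/2$, so that $A_W$ corresponds to $p=(1-2\delta)W$, and let $T$ be
as in Section~\ref{sec:upper}. As in the Laguerre expansions of Weeks
\cite{Weeks}, we make a M\"obius change of variable. With $a=1/(1+\sqrt\delta)$,
the map
\[
p=\frac{y+a}{1+ay}=\frac1a-\frac{1-a^2}{a(1+ay)}
\]
takes the closed unit disc onto itself. For $|y|<1/a$ we have
$\mathrm{Re}\,\frac1{1+ay}>\frac12$, and so
$\mathrm{Re}\,p<\frac12(a+\frac1a)\le1+\delta/2$. Hence, for $t\in[0,T]$, the
function $e^{-t(1-p)/2}=\sum_{i\ge0}c_i(t)y^i$ is bounded there by
$e^{T\delta/4}\le1/\eps$. Its coefficients are real and continuous in $t$, and
Cauchy's estimates give $|c_i(t)|\le a^i/\eps$. Thus
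$\sum_{i\ge d}|c_i(t)|\le\eps\delta/(2T)$ for some $d=O(E/\sqrt\delta)$.

By Carath\'eodory's theorem, the average of the curve
$(c_0(t),\dots,c_{d-1}(t))$ over $[0,T]$ is a convex combination of $d+1$ of its
points. This gives $d+1$ times $t_j\in[0,T]$ and weights $w_j\ge0$, of sum $T$,
such that $\sum_jw_jc_i(t_j)=\int_0^Tc_i(t)\,dt$ for all $i<d$. Consequently
\[
\Psi(p)=\sum_jw_je^{-t_j(1-p)/2}-\int_0^Te^{-t(1-p)/2}\,dt
\]
has modulus at most $\eps\delta$ for $|p|\le1$, and so do its Taylor
coefficients in $p$. Summing a geometric series,
$\|\Psi((1-2\delta)W)\|_1\le\eps/2$. Finally,
\[
\Bigl\|I-A_W\sum_jw_je^{-t_jA_W}\Bigr\|_1
\le\|e^{-TA_W}\|_1+\|A_W\|_1\cdot\frac\eps2\le\eps ,
\]
which proves Theorem~\ref{thm:sums}. \qed

\end{document}
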